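# An Exact One-Step Equivalence Between Primal–Dual Algorithms for Linear and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the primal–dual Newton steps of linear programming (LP) and semidefinite programming (SDP). We consider steps with a common primal and dual step-size whose right-hand side is diagonal in an eigenbasis of $XS$. These include the usual path-following, potential-reduction, and kernel-function steps, but not second-order correctors. We prove that the spectra of $XS$ which one Nesterov–Todd step can produce in SDPs of order $n$ are *exactly* the vectors of complementarity products which the same step can produce in LPs with $n$ variables. Hence every LP complexity bound obtained from step-by-step estimates on these products holds for SDP with the same constants. The equivalence also holds for the two square-root-free HKM directions under an explicit size and ordering condition on the step. For $n\ge3$, the Nesterov–Todd direction is the only one for which it holds for all right-hand sides. For feasible steps of bounded relative size, we show that all directions in the Kojima–Shindoh–Hara family and in the commutative class have the second-order error of LP, up to an absolute constant. All these directions then admit $\mathcal O(\sqrt n\log\epsilon^{-1})$-iteration methods in a wide neighborhood. The LP in the equivalence depends on the step, and we show that this cannot be avoided.

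**Key words.** semidefinite programming, linear programming, interior-point methods, primal–dual algorithms, search directions, polynomial complexity

**AMS subject classifications.** 90C22, 90C51, 90C05, 15A42

## 1. Introduction

This paper asks when the analysis of a primal–dual algorithm for linear programming (LP) is also valid for semidefinite programming (SDP). Alizadeh [2] observed that many interior-point algorithms for LP can be rewritten for SDP mechanically. Monteiro [14] extended the long-step method of Kojima, Mizuno, and Yoshise [10] using two directions from [8, 11, 14], now called the HKM directions. His bound was $\mathcal O(n^{3/2}\log\epsilon^{-1})$ iterations, against $\mathcal O(n\log\epsilon^{-1})$ for LP. He closed by expressing the belief that other path-following methods could be extended routinely.

Many extensions followed, each with its own proof. Monteiro and Zhang [16] and Sturm and Zhang [20] recovered the LP bound for the long-step method by using the direction of Nesterov and Todd (NT) [17]. Schmieta and Alizadeh [19] repeated such analyses over symmetric cones. Peng, Roos, and Terlaky [18] and El Ghami, Bai, and Roos [6] extended large-update methods based on kernel functions. Li and Terlaky [12] extended the wide-neighborhood method of Ai and Zhang [1]. We know of no earlier theorem that derives the SDP estimates from the LP estimates without going through their proofs.

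The role of the search direction has also remained unclear; Todd [21] compares twenty of them. For the commutative class, the bounds of [16] and [12] contain the square root of a condition number. This number equals one for NT, is $\mathcal O(n)$ for HKM, and is unbounded over the class. The published kernel-function analyses known to us use NT. For general members of the Kojima–Shindoh–Hara (KSH) family [11], polynomiality was proved in narrow neighborhoods [15].

We address both questions by determining what one step can do to the spectrum of $XS$. The steps considered have a common primal and dual step-size and a right-hand side that is diagonal in an eigenbasis of $XS$. Our results are as follows.

1. For NT, the set of possible new spectra equals the corresponding set for LP (Theorem 4.1). Any assertion about the spectrum after one such step is therefore true for SDP if and only if it is true for LP.
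2. The same holds for HKM when the step satisfies a size and ordering condition (Theorem 4.2). In particular, the kernel-function methods of [3] keep their LP bounds under HKM.
3. For $n\ge 3$ and any direction other than NT, some right-hand side produces a spectrum that is impossible in LP (Theorem 4.3).
4. For feasible steps of bounded relative size, the KSH family and the commutative class match LP up to a constant in the second-order error (Theorem 5.1). Among directions defined by a function of eigenvalue ratios, we characterize those with this property (Theorem 5.2).

The first result rests on a known inequality of Bhatia and Kittaneh [4], which here takes the place of the norm and extreme-eigenvalue inequalities of [14, Lemma 3.3]. The second needs a new inequality of the same kind.

Section 2 describes the generic algorithm and the search directions, and section 3 contains the matrix results. Section 4 treats the exact equivalence, and section 5 the equivalence up to constants.

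### 1.1. Notation and terminology

We assume $n\ge2$. The space of real symmetric $n\times n$ matrices is $\mathcal S$, and $P\bullet Q=\operatorname{Tr}P^TQ$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. Products, quotients, functions, and inequalities of vectors are componentwise. The vector $u^\downarrow$ is the nonincreasing rearrangement of $u$, and $[u]_+$ is its positive part. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. Finally, $\chi(t)\equiv t+t^{-1}-2$ for $t>0$.

## 2. The primal–dual algorithm and its search directions

We consider the dual pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

A feasible method moves from an interior feasible pair $(X,S)$ by a displacement satisfying

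$$A_i\bullet\Delta X=0\quad(i=1,\dots,m),\qquad \Delta S\in\operatorname{span}\{A_1,\dots,A_m\}.\tag{1}$$

For $X,S\succ0$, let $v=v(X,S)$ have components $v_i=\lambda_i(XS)^{1/2}$, and put $V=\operatorname{Diag}(v)$. As in [20, 22], choose a nonsingular $G$ with $G^{-1}XG^{-T}=G^TSG=V$, and define

$$D_X\equiv G^{-1}\Delta XG^{-T},\qquad D_S\equiv G^T\Delta SG.$$

Then $D_X\bullet D_S=\Delta X\bullet\Delta S$, and $(X+\Delta X)(S+\Delta S)$ is similar to $(V+D_X)(V+D_S)$.

Given $r\in\Re^n$ and $R=\operatorname{Diag}(r)$, the linearized centering equation is

$$X\Delta S+\Delta XS=GVRG^{-1}.\tag{2}$$

The step-size is included in $r$. If $r=h(v^2)/v$ for a scalar function $h$, the right-hand side is $h(XS)$. The classical choice $\alpha(\sigma\mu I-XS)$ corresponds to $r=\alpha(\sigma\mu/v-v)$.

Writing $D_X=R/2+E$ and $D_S=R/2+F$ turns (2) into $VF+EV=0$. In symmetric variables this equation is overdetermined and has to be relaxed. We call a *search direction* at $(X,S)$ any subspace $\mathcal K\subset\mathcal S\times\mathcal S$ of dimension $n(n+1)/2$ that contains $(D,-D)$ for every diagonal $D$. The relaxed equation is

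$$D_X=R/2+E,\qquad D_S=R/2+F,\qquad (E,F)\in\mathcal K.\tag{3}$$

GENERIC ALGORITHM. Repeat the following, starting from an interior feasible pair.

**Step 1.** Choose $r\in\Re^n$ and a search direction $\mathcal K$.

**Step 2.** Solve (1) and (3).

**Step 3.** Replace $(X,S)$ by $(X+\Delta X,S+\Delta S)$.

The Monteiro–Zhang family [14, 23] takes the symmetric part of (2) after a similarity by a matrix $P$. With $Q=(PG)^TPG$, its subspace is defined by

$$Q(VF+EV)+(VF+EV)^TQ=0.\tag{4}$$

The *commutative class* consists of those $P$ for which $PXSP^{-1}$ is symmetric, that is, $Q$ commutes with $V$. The choices $P=G^{-1}$, $X^{-1/2}$, and $S^{1/2}$ give, respectively,

$$\text{NT: } F=-E,\qquad \text{HKM: } F=-\tfrac12(V^{-1}EV+VEV^{-1}),$$

and the dual HKM direction, in which $E$ and $F$ are interchanged. The last two are the directions studied in [14]. Every member of the KSH family satisfies

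$$V(F+W_S)+(E+W_X)V=0\tag{5}$$

for some skew-symmetric $W_X,W_S$ with $W_X\bullet W_S\ge0$.

A *step with data* $(v,r,\delta)$ is a solution of (3) with $D_X\bullet D_S=\delta$. Feasible methods have $\delta=0$. Allowing other values covers the steps of infeasible methods and of methods for complementarity problems. The step is *successful* if $V+D_X\succ0$ and $V+D_S\succ0$. Its *outcome* is then $v^+\equiv v(V+D_X,V+D_S)$; otherwise its outcome is the symbol $\partial$. Let $\Omega_{\mathcal K}(v,r,\delta)$ be the set of all outcomes. We always assume $\delta\le\|r\|^2/4$ and write

$$u\equiv v+r/2,\qquad U\equiv\operatorname{Diag}(u),\qquad \rho\equiv(\|r\|^2/4-\delta)^{1/2}.$$

In LP we have $v=\sqrt{xs}$, and a step satisfies $s\Delta x+x\Delta s=vr$ and $\Delta x^T\Delta s=\delta$. Equivalently,

$$v\Delta x/x=r/2+z,\qquad v\Delta s/s=r/2-z,\qquad\|z\|=\rho.\tag{6}$$

This step is successful if and only if $|z|<u$, and the new products are then $u^2-z^2$. Let $\Omega_{LP}(v,r,\delta)$ be the set of outcomes of these steps, defined in the same way.

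**LEMMA 2.1.** *The following statements hold.*

(a) *The steps with $\delta=0$ are exactly the solutions of (1) and (3) for SDPs in which $(X,S)$ is interior feasible. The analogous statement holds for LP.*

(b) *$\Omega_{LP}(v,r,\delta)\subset\Omega_{\mathcal K}(v,r,\delta)$ for every $\mathcal K$.*

(c) *$\partial\in\Omega_{LP}(v,r,\delta)$ if and only if $\min_iu_i\le\rho$. A nonincreasing vector $w>0$ lies in $\Omega_{LP}(v,r,\delta)$ if and only if $w\le u^\downarrow$ and $\|w\|^2=\|u\|^2-\rho^2$.*

(d) *If $E+F$ has zero diagonal, then $-E\bullet F=\rho^2$ and*
$$(V+D_X)\bullet(V+D_S)=\|u\|^2-\rho^2=\|v\|^2+v^Tr+\delta.$$

*Proof.* Clearly (1) implies $\delta=0$. Conversely, if $\Delta X\bullet\Delta S=0$, choose $A_1\ne0$ orthogonal to $\Delta X$ with $\Delta S\in\operatorname{span}\{A_1\}$. Put $m=1$, $b_1=A_1\bullet X$, and $C=S$. The same construction works for vectors, so (a) holds. For (b), take $E=-F=\operatorname{Diag}(z)$.

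In (c), some $z$ of norm $\rho$ violates $|z|<u$ exactly when $\min_iu_i\le\rho$. The conditions on $w$ are necessary because $\sqrt{u^2-z^2}\le u$ and sorting preserves inequalities. They are sufficient because we may take $z^2=(u^\downarrow)^2-w^2$ and undo the sorting. Statement (d) follows by expanding $D_X\bullet D_S$ and $(U+E)\bullet(U+F)$. □

## 3. Some technical results about matrices

The first result is due to Bhatia and Kittaneh [4]. We include a proof in a form that extends to Jordan algebras.

**LEMMA 3.1.** *If $X,S\succ0$, then $\lambda_j(XS)^{1/2}\le\lambda_j((X+S)/2)$ for every $j$.*

*Proof.* Let $\tau=\lambda_j((X+S)/2)$. Since $X+\tau^2X^{-1}\succeq2\tau I$, we have
$$S-\tau^2X^{-1}\preceq X+S-2\tau I.$$
The right-hand side has at most $j-1$ positive eigenvalues. Hence so do the left-hand side and the congruent matrix $X^{1/2}SX^{1/2}-\tau^2I$. □

For the HKM direction, the sum of the new scaled iterates is not diagonal. The next lemma replaces Lemma 3.1 in that case.

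**LEMMA 3.2.** *Let $v_1\ge\dots\ge v_n>0$ and $g_1\ge\dots\ge g_n\ge0$. Put $u=v/2+g$, $V=\operatorname{Diag}(v)$, and $U=\operatorname{Diag}(u)$. Suppose that $0\prec\hat X\preceq2V$, and let*
$$\hat S=2U-\tfrac12(V^{-1}\hat XV+V\hat XV^{-1}).$$
*Then $\lambda_j(\hat X\hat S)\le u_j^2$ for every $j$.*

*Proof.* Fix $j$, and let $\xi\in\operatorname{span}\{e_j,\dots,e_n\}$. Define
$$\eta=\tfrac12\big(v_jV^{-1}\xi+v_j^{-1}V\xi\big),\qquad\omega=\tfrac12\big(v_jV^{-1}\xi-v_j^{-1}V\xi\big).$$
Then
$$\xi^T\hat S\xi=2\xi^TU\xi-(\eta+\omega)^T\hat X(\eta-\omega)=2\xi^TU\xi-\eta^T\hat X\eta+\omega^T\hat X\omega.$$
We also have $\eta^T\hat X\eta+u_j^2\xi^T\hat X^{-1}\xi\ge2u_j\xi^T\eta$ and $\omega^T\hat X\omega\le2\omega^TV\omega$. With $q_i=v_i/v_j$, it follows that
$$\xi^T(\hat S-u_j^2\hat X^{-1})\xi\le\sum_{i\ge j}\xi_i^2\Big[2u_i-u_j(q_i+q_i^{-1})+\tfrac12v_i(q_i^{-1}-q_i)^2\Big].$$
Substituting $u=v/2+g$ shows that the bracket equals
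$$2g_i-g_j(q_i+q_i^{-1})-\tfrac12v_i(1-q_i^2).$$
This is nonpositive, because $0\le g_i\le g_j$ and $q_i\le1$ for $i\ge j$. Thus $\hat S-u_j^2\hat X^{-1}$ is negative semidefinite on a subspace of dimension $n-j+1$. The congruent matrix $\hat X^{1/2}\hat S\hat X^{1/2}-u_j^2I$ therefore has at most $j-1$ positive eigenvalues. □

For $Y\in\Re^{n\times n}$, define
$$\mathcal A(Y)\equiv V^{-1/2}YV^{1/2}+V^{1/2}Y^TV^{-1/2}.$$
The last lemma factors $V+\mathcal A(Y)$ with bounds that involve only the smallest entry of $V$.

**LEMMA 3.3.** *Suppose that $\|Y\|_F\le\eta<v_n/2$. Then there is $M\succeq0$ with $\operatorname{Tr}M\le2\eta^2/v_n$ such that $T\equiv Y-M$ satisfies $\|T\|_F\le2\eta$ and*
$$V+\mathcal A(Y)=V^{-1/2}(V+T)(V+T)^TV^{-1/2}\succ0.\tag{7}$$

*Proof.* For $\|T\|_F\le2\eta$, let
$$M(T)=\int_0^\infty \exp(-tV)\,TT^T\exp(-tV)\,dt\succeq0,$$
so that $VM(T)+M(T)V=TT^T$. Taking traces gives $2v_n\operatorname{Tr}M(T)\le\|T\|_F^2$. Hence
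$$\|M(T)\|_F\le\operatorname{Tr}M(T)\le2\eta^2/v_n\le\eta.$$
The map $T\mapsto Y-M(T)$ thus sends the ball $\|T\|_F\le2\eta$ into itself. By Brouwer's theorem it has a fixed point $T$, and for this point
$$(V+T)(V+T)^T=V^2+YV+VY^T.$$
This is the identity in (7). Finally, $V+T$ is nonsingular because $\|T\|<v_n$. □

## 4. Exact equivalence with linear programming

We state the three main theorems and their consequences first, and prove the theorems afterwards.

**THEOREM 4.1.** *For all data $(v,r,\delta)$,*
$$\Omega_{NT}(v,r,\delta)=\Omega_{LP}(v,r,\delta).$$

We call the data *regular* if
$$v_1+r_1\ge\dots\ge v_n+r_n\ge0\qquad\text{and}\qquad |r_i|/2+\rho<v_i\quad(i=1,\dots,n).\tag{8}$$
When $\delta\ge0$, it suffices that $\|r\|<v_n$ and that $v+r$ be nonincreasing. In particular, if $r_i=r_j$ whenever $v_i=v_j$, then $(v,\alpha r,0)$ is regular for all small $\alpha>0$.

**THEOREM 4.2.** *If $\mathcal K$ is the HKM or the dual HKM direction and $(v,r,\delta)$ is regular, then $\Omega_{\mathcal K}(v,r,\delta)=\Omega_{LP}(v,r,\delta)$.*

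**THEOREM 4.3.** *Let $n\ge3$, and let $\mathcal K$ be a search direction at $(X,S)$ other than NT. Then for some $r$ there is a successful step with data $(v,r,0)$ whose outcome is not in $\Omega_{LP}(v,r,0)$.*

Together with Lemma 2.1(b), these theorems single out the NT direction. For every right-hand side and every merit function of the outcome, it has the best worst-case value among all search directions. For $n\ge3$, no other direction has this property.

A *one-step statement* is an assertion of the following form: every step with data in a given set $\mathcal T$ is successful and has its outcome in a given set $\mathcal B(v,r,\delta)$. No convexity or other structure is required of these sets.

**COROLLARY 4.4 (transfer principle).** *Consider NT steps with arbitrary data, or HKM and dual HKM steps with regular data.*

(a) *A one-step statement holds for such steps in order $n$ if and only if it holds for LP steps with $n$ variables.*

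(b) *Let $(X^k,S^k)$ be generated by successful steps of this kind with data $(v^k,r^k,\delta^k)$. Then there are positive vectors $x^k,s^k$ and permutation matrices $\Pi_k$ such that, with $\Delta x^k=x^{k+1}-x^k$ and $\Delta s^k=s^{k+1}-s^k$,*
$$x^ks^k=\Pi_k(v^k)^2,\qquad s^k\Delta x^k+x^k\Delta s^k=\Pi_k(v^kr^k),\qquad(\Delta x^k)^T\Delta s^k=\delta^k.$$

(c) *If $u_i=\min_ju_j>\rho$, then the new eigenvalues $(v^+)^2$ are majorized by $u^2-\rho^2e_i$. This vector is attained by an LP step.*

*Proof.* Part (a) restates Theorems 4.1 and 4.2. For (b), start with $x^0=s^0=v^0$ and $\Pi_0=I$. Given $(x^k,s^k,\Pi_k)$, choose $z$ in (6) with outcome $v^{k+1}$. Then define $\Delta x^k$ and $\Delta s^k$ by (6), with $v,r,z$ permuted by $\Pi_k$. Part (c) follows from Lemma 2.1(c), and $z=\rho e_i$ attains the bound. □

The standard complexity proofs for feasible primal–dual methods show that a prescribed step keeps $v$ in a neighborhood, or reduces the gap or a potential function by a prescribed amount. These are one-step statements. Under NT, the resulting iteration bounds therefore hold for SDP with the same step-sizes and constants. They also hold for any line or plane search that does at least as well as the prescribed step.

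We illustrate the HKM case with the methods of Bai, El Ghami, and Roos [3]. An *eligible kernel function* $\psi$ on $(0,\infty)$ satisfies $\psi(1)=\psi'(1)=0$, $\psi''>0$, and $\psi'''<0$. It tends to infinity at both ends and obeys further inequalities listed in [3], which we do not use directly. Let $\phi:[0,\infty)\to(0,1]$ be the inverse of $-\psi'/2$.

The method maintains a parameter $\mu>0$ and the barrier value $\Psi=\sum_i\psi(v_i/\sqrt\mu)$. When $\Psi$ is below a threshold, $\mu$ is reduced by a fixed factor. Otherwise the method takes the step
$$r=-\alpha\sqrt\mu\,\psi'(v/\sqrt\mu),\qquad\alpha=\frac1{\psi''(\phi(2\nu))},\qquad\nu=\tfrac12\|\psi'(v/\sqrt\mu)\|.\tag{9}$$
It is proved in [3, section 4] that in LP this step is successful and reduces $\Psi$ by at least $\alpha\nu^2$. The iteration bounds of [3] follow from this fact and from inequalities involving only $v$ and $\mu$.

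**COROLLARY 4.5.** *For every eligible kernel function, the feasible method (9) with the HKM or dual HKM direction obeys the LP iteration bounds of [3].*

*Proof.* It suffices to show that the data are regular, and we may take $\mu=1$. Since $|\psi'(v_n)|\le2\nu$, we have $v_n\ge\phi(\nu)$. Since $\psi''$ decreases, $t-\alpha\psi'(t)$ is nondecreasing for $t\ge\phi(2\nu)$. Hence $v+r$ is nonincreasing. Moreover,
$$2\nu=\psi'(\phi(\nu))-\psi'(\phi(2\nu))\le\big(\phi(\nu)-\phi(2\nu)\big)/\alpha,$$
so $\|r\|=2\alpha\nu<\phi(\nu)\le v_n$. □

For example, take $\psi(t)=(t^2-1)/2+(t^{1-p}-1)/(p-1)$ with $p\ge3$ an odd integer of order $\log n$. From a point with $\Psi=\mathcal O(n)$, the large-update method then needs $\mathcal O(\sqrt n\log n\log(n\mu^0/\epsilon))$ iterations [3, 18]. Its HKM equation is
$$\Delta S+\tfrac12(X^{-1}\Delta XS+S\Delta XX^{-1})=\alpha\big[\mu X^{-1}(XS/\mu)^{-(p-1)/2}-S\big].$$
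Both $\Psi$ and $\nu^2$ are combinations of traces of integer powers of $XS$. The method therefore needs neither matrix square roots nor eigenvalues.

We now prove the three theorems. By Lemma 2.1(b), only the inclusion in $\Omega_{LP}$ has to be shown in the first two.

*Proof of Theorem 4.1.* The new scaled iterates are $U+E$ and $U-E$, and $\|E\|_F=\rho$ by Lemma 2.1(d). If the step fails, then $\min_iu_i\le\|E\|\le\rho$, and hence $\partial\in\Omega_{LP}$. If it succeeds, Lemma 3.1 gives $v^+\le u^\downarrow$, and Lemma 2.1(d) gives $\|v^+\|^2=\|u\|^2-\rho^2$. Thus $v^+\in\Omega_{LP}$ by Lemma 2.1(c). □

*Proof of Theorem 4.2.* By symmetry it suffices to treat HKM. Here $F_{ij}=-c_{ij}E_{ij}$, where $c_{ij}=(v_i/v_j+v_j/v_i)/2\ge1$ and $c_{ii}=1$. Lemma 2.1(d) gives
$$\|E\|_F^2\le\sum_{i,j}c_{ij}E_{ij}^2=\rho^2.$$
By (8), the matrix $\hat X=U+E$ satisfies $0\prec\hat X\prec2V$. The matrix $\hat S=U+F$ has the form required in Lemma 3.2, with $g=(v+r)/2$. Hence the numbers $u_j^2-\lambda_j(\hat X\hat S)$ are nonnegative, and by Lemma 2.1(d) their sum is $\rho^2$.

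Since $u_j>\rho$ by (8), every $\lambda_j(\hat X\hat S)$ is positive, and so $\hat S\succ0$. Lemma 2.1(c) now shows that the outcome lies in $\Omega_{LP}$. □

*Proof of Theorem 4.3.* As $\mathcal K$ has the same dimension as the NT subspace, it contains a pair $(E,F)$ with $E+F\ne0$. Since $n\ge3$, there is an index $k$ such that deleting row and column $k$ from $E+F$ leaves a nonzero matrix $B$. After a change of sign, we may assume that $\lambda_1(B)>0$.

Choose $r$ so that $u_i=1$ for $i\ne k$ and $u_k=t$. Then $\rho=\|u-v\|$, and $t^2-\rho^2$ equals $2v_kt$ plus a constant. Fix $t>1$ so large that $\rho>0$ and $t^2-\rho^2>1$. The matrices
$$D_X=R/2+\zeta e_ke_k^T+\varepsilon E,\qquad D_S=R/2-\zeta e_ke_k^T+\varepsilon F$$
satisfy (3). At $\varepsilon=0$ their inner product is $\rho^2-\zeta^2$. By the implicit function theorem, it vanishes along a smooth curve $\zeta(\varepsilon)$ with $\zeta(0)=\rho$.

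Along this curve, let $\hat X=V+D_X$ and $\hat S=V+D_S$. At $\varepsilon=0$ these matrices are diagonal and positive definite, with ones in all diagonal positions other than $k$. At that point $\hat X^{1/2}\hat S\hat X^{1/2}$ has the simple eigenvalue $t^2-\rho^2>1$ and the eigenvalue $1$ with multiplicity $n-1$. Its derivative in $\varepsilon$, compressed to the latter eigenspace, is $B$. First-order perturbation theory gives
$$\lambda_2(\hat X\hat S)=1+\varepsilon\lambda_1(B)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$
For small $\varepsilon>0$, the step is thus successful and has $v_2^+>1=u_2^\downarrow$. By Lemma 2.1(c), this is impossible in LP. □

*Remark 4.6 (symmetric cones).* Theorem 4.1 holds for the cone of squares of any Euclidean Jordan algebra of rank $n$, with the trace inner product. One replaces diagonal matrices by combinations of the Jordan frame of the scaled point, and $X^{1/2}SX^{1/2}$ by the quadratic representation of $x^{1/2}$ applied to $s$. The proof of Lemma 3.1 uses only the spectral theorem, monotonicity of eigenvalues, and invariance of inertia under quadratic representations. The last two facts are in [9] and [7]. The rest of the argument is unchanged.

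The LP that matches a step may have to change at the next step, as the following example shows.

*Example 4.7.* Let $n=3$, $X^0=S^0=I$, and $r^0=-e/4$. Write $a=7/8$ and $\rho=\sqrt3/8$. Put
$$f=e_1-e_2,\qquad H=\operatorname{Diag}(f),\qquad J=e_1e_2^T+e_2e_1^T.$$
Consider an SDP whose primal null space is spanned by $-I/8+\rho e_3e_3^T$ and $H+J$. The first NT step gives
$$X^1=\operatorname{Diag}(a,a,a+\rho),\qquad S^1=\operatorname{Diag}(a,a,a-\rho).$$
Take $G$ diagonal and $r^1=\varepsilon f$ with $\varepsilon>0$ small. The second step is $\Delta X=\varepsilon(H+J)/2$, $\Delta S=\varepsilon(H-J)/2$. The product of the new eigenvalues is $(a^2-\rho^2)(a^2-\varepsilon^2/2)^2$.

Now suppose that an LP with three variables has the same first outcome. After scaling and permuting, $x^0=s^0=e$ and $z=\pm\rho e_3$ in (6). Its displacements $\Delta x^0$ and $\Delta s^0$ then form an orthogonal basis of $f^\perp$. So $f$ lies either in the primal null space or in its orthogonal complement. The second step therefore moves only $x$ or only $s$, by $\varepsilon f$. The product of the new complementarity products is $(a^2-\rho^2)a^2(a^2-\varepsilon^2)$, which differs from the SDP value.

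## 5. Equivalence up to constants

This section deals with feasible steps, so $\delta=0$. In LP, the new vector $v^+$ differs from $u^\downarrow$ by a term of order $\|r\|^2/v_n$. We ask which SDP directions have the same property, uniformly in $n$ and $v$.

We say that $\mathcal K$ has *distortion at most* $K\ge1$ if for every $(E,F)\in\mathcal K$ there is $Y\in\Re^{n\times n}$ with
$$E=\mathcal A(Y),\qquad F=-\mathcal A(Y^T),\qquad4\|Y\|_F^2\le-K\,E\bullet F.\tag{10}$$
In this case $E\bullet F=0$ forces $E=F=0$. A dimension count then shows that (1) and (3) have a unique solution.

**THEOREM 5.1.** (a) *Suppose that $\mathcal K$ has distortion at most $K$ and that $\sqrt K\|r\|<v_n$. Then every step with data $(v,r,0)$ is successful, and*
$$\|v^+\|^2=\|v\|^2+v^Tr,\qquad\|v^+-u^\downarrow\|_1\le2K\|r\|^2/v_n.\tag{11}$$

(b) *Every KSH direction has distortion at most $1$. Every direction in the commutative class has distortion at most $2$.*

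Theorem 5.1 has a converse for directions that depend only on eigenvalue ratios. Given $c:[1,\infty)\to(0,\infty)$ with $c(1)=1$, let $\mathcal K_c$ be defined by
$$F_{ij}=-c(v_i/v_j)E_{ij}\qquad(i\le j).$$
The NT, HKM, and dual HKM directions are of this form. We call $\mathcal K_c$ *accurate with constant* $C_0\ge1$ if every step with $\delta=0$ and $\|r\|\le v_n/C_0$ is successful and satisfies $\|v^+-u^\downarrow\|_1\le C_0\|r\|^2/v_n$.

**THEOREM 5.2.** *The following statements are equivalent:*

(a) *$\mathcal K_c$ is accurate in every order $n$, with a constant independent of $n$;*

(b) *$\mathcal K_c$ is accurate in order $2$, with some constant;*

(c) $\sup_{q>1}\chi(c(q))/\chi(q)<\infty$.

Before proving these theorems, we give two consequences of (11). Let $\mu=\|v\|^2/n$. For $\gamma,\tau\in(0,1)$, define the following sets of interior feasible pairs:
$$\mathcal N(\gamma)\equiv\{v_n^2\ge(1-\gamma)\mu\},\qquad\mathcal W(\tau)\equiv\big\{\|[\tau\sqrt\mu\,e-v]_+\|\le\tau\sqrt\mu/2\big\}.$$
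The first is the widest neighborhood used in [14]. The second is a neighborhood of Ai–Zhang type [1], written in terms of $v$ as in [5]. It contains $\mathcal N(1-\tau^2)$.

**COROLLARY 5.3.** *Suppose that each iteration uses a direction of distortion at most $K$. The direction may change from one iteration to the next.*

(a) *Let $(X,S)\in\mathcal N(\gamma)$, $\sigma\in(0,1)$, and $0\le\alpha\le\sigma\gamma(1-\gamma)^{3/2}/(4Kn)$. Then the step $r=\alpha(\sigma\mu/v-v)$ stays in $\mathcal N(\gamma)$ and gives $\mu^+=(1-\alpha+\alpha\sigma)\mu$.*

(b) *Let $(X,S)\in\mathcal W(\tau)$ and $\beta=\tau(1-\tau^2)/(65K)$. Then the step*
$$r=\frac{4\beta}{\tau}[\tau\sqrt\mu\,e-v]_+-\frac{2\beta}{\sqrt n}v$$
*stays in $\mathcal W(\tau)$ and gives $\mu^+\le(1-2(1-\tau)\beta/\sqrt n)\mu$.*

*Hence, for fixed $\gamma,\sigma,\tau$, the long-step method in $\mathcal N(\gamma)$ reaches $X\bullet S\le\epsilon$ in $\mathcal O(Kn\log(X^0\bullet S^0/\epsilon))$ iterations. The method in (b) does so in $\mathcal O(K\sqrt n\log(X^0\bullet S^0/\epsilon))$ iterations.*

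By Theorem 5.1(b), no condition number enters these bounds for the KSH family or the commutative class.

*Proof.* By homogeneity, we may take $\mu=1$.

(a) Put $t=\sqrt{1-\gamma}\le v_n$. Then
$$\|r\|^2\le\alpha^2n(\sigma^2/t^2-2\sigma+1)\le\alpha^2n/t^2.$$
So Theorem 5.1(a) applies. It gives the stated value of $\mu^+$ and
$$\|v^+-u^\downarrow\|_1\le2K\alpha^2n/t^3\le\alpha\sigma\gamma/2.$$
Also $u>0$, and
$$u_i^2\ge v_i^2+v_ir_i\ge(1-\alpha)t^2+\alpha\sigma=t^2\mu^++\alpha\sigma\gamma.$$
The last quantity is at most $1$, so $u_i\ge t\sqrt{\mu^+}+\alpha\sigma\gamma/2$. Hence $v_n^+\ge t\sqrt{\mu^+}$.

(b) Put $d=[\tau e-v]_+$, $a=2\beta/\tau$, and $\theta=\beta/\sqrt n$. Then $u=(1-\theta)v+ad$, $\|r\|\le4\beta$, and $v_n\ge\tau/2$, so Theorem 5.1(a) applies. Since $0\le v^Td\le\tau\|d\|_1\le\tau^2\sqrt n/2$, we obtain
$$1-2\theta\le\mu^+\le1-2(1-\tau)\theta.$$
As $\theta\le1/2$, this implies
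$$1-\theta-2\theta^2\le\sqrt{\mu^+}\le1-\theta+\tau\theta.$$
The upper bound gives $\tau\sqrt{\mu^+}e-u\le(1-\theta-a)d+\tau^2\theta e$, where $1-\theta-a\ge0$. Using (11) and the value of $\beta$, we conclude that
$$\begin{aligned}\|[\tau\sqrt{\mu^+}e-v^+]_+\|&\le(1-\theta)\tau/2-(1-\tau^2)\beta+64K\beta^2/\tau\\&=(1-\theta)\tau/2-K\beta^2/\tau\\&\le(1-\theta-2\theta^2)\tau/2\ \le\ \tau\sqrt{\mu^+}/2.\qquad\square\end{aligned}$$

The proofs of the two theorems use the following estimate of the distortion.

**LEMMA 5.4.** *Suppose that $\mathcal K$ is defined by $F_{ij}=-c_{ij}E_{ij}$, where $c_{ij}=c_{ji}>0$ and $\chi(c_{ij})\le\Theta\chi(v_i/v_j)$ for some $\Theta\ge1$. Then $\mathcal K$ has distortion at most $2\Theta$.*

*Proof.* The two equations in (10) are equivalent to
$$E_{ij}-F_{ij}=\frac{v_i+v_j}{\sqrt{v_iv_j}}(Y_{ij}+Y_{ji}),\qquad E_{ij}+F_{ij}=\frac{v_j-v_i}{\sqrt{v_iv_j}}(Y_{ij}-Y_{ji}).$$
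When $v_i\ne v_j$, these relations determine $Y_{ij}$ and $Y_{ji}$. When $v_i=v_j$, we have $c_{ij}=1$ and take $Y_{ij}=Y_{ji}$. Reading $0/0$ as $0$, we get
$$\begin{aligned}4\|Y\|_F^2&=\sum_{i,j}\big[(Y_{ij}+Y_{ji})^2+(Y_{ij}-Y_{ji})^2\big]\\&=\sum_{i,j}c_{ij}E_{ij}^2\left[\frac{\chi(c_{ij})+4}{\chi(v_i/v_j)+4}+\frac{\chi(c_{ij})}{\chi(v_i/v_j)}\right]\le-2\Theta\,E\bullet F.\qquad\square\end{aligned}$$

*Proof of Theorem 5.1.* (a) Take $Y$ as in (10). The diagonal of $E+F$ is zero, so Lemma 2.1(d) gives the identity for the duality gap and $-E\bullet F=\|r\|^2/4$. Hence $\|Y\|_F\le\sqrt K\|r\|/4$. Put
$$Y_X=R/4+Y,\qquad Y_S=R/4-Y^T,\qquad\eta=\sqrt K\|r\|/2<v_n/2.$$
Then $D_X=\mathcal A(Y_X)$ and $D_S=\mathcal A(Y_S)$, and both $Y_X$ and $Y_S$ have Frobenius norm at most $\eta$. Apply Lemma 3.3 to each of them, obtaining $T_X=Y_X-M_X$ and $T_S=Y_S-M_S$.

By (7), the step is successful, and $v^+$ is the vector of singular values of
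$$N=(V+T_X)^TV^{-1}(V+T_S)=U-M_X-M_S+T_X^TV^{-1}T_S.$$
Here we used $Y_X^T+Y_S=R/2$. Mirsky's theorem [13] bounds the $\ell_1$-distance between the ordered singular values of two matrices by the $\|\cdot\|_*$-norm of their difference. Since $u>0$, it yields
$$\|v^+-u^\downarrow\|_1\le\operatorname{Tr}M_X+\operatorname{Tr}M_S+\frac{\|T_X\|_F\|T_S\|_F}{v_n}\le\frac{8\eta^2}{v_n}=\frac{2K\|r\|^2}{v_n}.$$

(b) For a KSH direction, (5) allows us to define
$$2Y^T=V^{-1/2}(E+W_X)V^{1/2}=-V^{1/2}(F+W_S)V^{-1/2}.$$
Then $\mathcal A(Y)=E$ and $\mathcal A(Y^T)=-F$. Moreover,
$$4\|Y\|_F^2=-(E+W_X)\bullet(F+W_S)=-E\bullet F-W_X\bullet W_S\le-E\bullet F.$$

For the commutative class, note that (10) is unaffected when $G$ is replaced by $GO$, with $O$ orthogonal and commuting with $V$. We may therefore assume that $Q$ is diagonal. Then (4) reads $F_{ij}=-c_{ij}E_{ij}$, with
$$c_{ij}=\frac{Q_{ii}v_j+Q_{jj}v_i}{Q_{ii}v_i+Q_{jj}v_j}.$$
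This number lies between $v_j/v_i$ and $v_i/v_j$. Hence Lemma 5.4 applies with $\Theta=1$. □

*Proof of Theorem 5.2.* Lemma 5.4 and Theorem 5.1(a) show that (c) implies (a), and (a) trivially implies (b).

Assume (b) with constant $C_0$. Let $v=(q,1)$ with $q>1$, and write $c=c(q)$. For $0<\|r\|=2\rho\le1/C_0$, take $E$ and $F$ with zero diagonals and with
$$E_{12}=\rho/\sqrt{2c},\qquad F_{12}=-\rho\sqrt{c/2}.$$
This is a step with $\delta=0$, and so it is successful. The trace and determinant of $(U+E)(U+F)$ give $\|v^+\|^2=\|u\|^2-\rho^2$ and
$$v_1^+v_2^+=\Big(u_1u_2-\frac{\rho^2}{2c}\Big)^{1/2}\Big(u_1u_2-\frac{c\rho^2}2\Big)^{1/2}\le u_1u_2-\frac{(c+c^{-1})\rho^2}4.$$
Hence $(v_1^+-v_2^+)^2\ge(u_1-u_2)^2+\chi(c)\rho^2/2$. On the other hand, accuracy gives $v_1^+-v_2^+\le|u_1-u_2|+4C_0\rho^2$. Together, these inequalities imply
$$\chi(c)\le16C_0|u_1-u_2|+32C_0^2\rho^2.\tag{12}$$

If $q-1\le1/(2C_0)$, take $r=(-2(q-1),0)$. Then $u_1=u_2$, and (12) gives $\chi(c)\le32C_0^2(q-1)^2$. Otherwise, let $r\to0$ in (12) to get $\chi(c)\le16C_0(q-1)$. Since $\chi(q)=(q-1)^2/q$, both cases yield
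$$\chi(c(q))\le16C_0(2C_0+1)\,\chi(q).$$
Thus (c) holds. □

## 6. Concluding remarks

For the steps considered here, a one-step LP analysis needs no new proof to become an SDP analysis under the NT direction. The same is true of the HKM directions once the scalar condition (8) has been checked. In particular, no one-step statement about NT steps can distinguish SDP from LP.

The results have the following limits.

- By Example 4.7, the equivalence does not extend to two consecutive steps on one fixed problem. Arguments that use the constraint matrix across iterations, such as those for finite termination, are not transferred.
- Unequal primal and dual step-sizes are not covered. Neither are correctors whose right-hand side is not diagonal in the scaled space.
- Theorems 4.1 and 4.2 apply to infeasible steps, but a bound on $\Delta X\bullet\Delta S$ in terms of the starting point must be supplied separately. Feasible methods applied to a self-dual embedding have $\delta=0$ and need no such bound.
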